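# From Signatures to Counts: A Square-Root Law for the Interarrival Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The interarrival embedding turns an event sequence into a continuous path, so that temporal point processes can be compared through their expected signatures. The embedding is injective, but the signature is always truncated at a finite degree $M$. We ask how large $M$ must be, on a horizon $T$, before zero signature loss forces two laws to produce approximately the same number of events. For gaps in a fixed compact interval, this happens if and only if $M/\sqrt T\to\infty$. The same condition decides whether zero loss forces a small normalised Wasserstein distance. We also determine which pairs of stationary processes can arise as local limits of laws with exactly equal truncated expected signatures. When $1\ll M\ll\sqrt T$, they are the pairs whose embedded paths have the same one-point distribution. When $M\gg\sqrt T$, the two processes must coincide. In particular, below the threshold, the unit-rate Poisson process can be confused with a mixture of evenly spaced sequences of mean rate $\pi^2/8$.

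## 1 Introduction

The signature determines a path of bounded variation up to tree-like equivalence [2], and the expected signature determines its law under suitable conditions [3, 4]. These results motivate training generative models by matching truncated expected signatures [5]. Cariou-Kotlarek and Lampos [1] brought this method to temporal point processes (TPPs). Their interarrival embedding $\Phi$ interpolates the successive waiting times, and their model SigTPP minimises the resulting loss $\text{Sig-W}_1^{(M)}$.

The guarantee in [1] is that, under a determinacy condition, two distinct laws are separated at some finite degree. How the degree depends on the process is left open. The question is already nontrivial for the number of events. The path $\Phi(\eta)$ has no counting channel, and it records events only through the placement of its knots. Can a truncated signature count them?

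This paper answers that question with the following contributions:

1. We prove that the degree needed to count is of order $\sqrt T$, with no logarithmic gap between the bounds. The same threshold governs the Wasserstein distance on counting paths (Section 4.2).
2. For $1\ll M\ll\sqrt T$, we compute the exact limit of the worst ratio of event rates that is compatible with zero loss (Section 4.2).
3. We classify the stationary processes that the loss can confuse at fixed degree, below the threshold, and above it (Section 4.3).
4. We give explicit processes that can be confused with the Poisson process despite a different rate or autocorrelation (Section 5).

## 2 Related Work

Recent results on truncation mostly fix the horizon or the path length. Schell [6] characterises the arclength integrals that can be recovered uniformly from truncated signatures and their expectations. Horvath et al. [7] obtain approximation rates for functionals of diffusions. For event data, Noguer i Alonso [8] derives closed equations for Hawkes expected signatures and a local identifiability result for the parameters. Our question is nonparametric and lets the degree grow with the horizon.

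The closest discrete problem is the reconstruction of a word from its subsequence counts. Krasikov and Roditty [9] showed that subsequences of length $O(\sqrt n)$ determine a word of length $n$, while the construction of Dudík and Schulman [10] gives the lower bound $\exp(\Omega(\sqrt{\log n}))$. Our upper bound uses the same classical effect as [9]: a polynomial of degree $M$ resolves a fraction $M^{-2}$ of an interval near an endpoint. The main work here is the matching lower bound for laws.

Laws with equal low-degree moments are studied in complexity theory as bounded indistinguishability [11]. From Bun and Thaler [12] and Bun, Kothari and Thaler [13] we borrow the plan of building a signed measure with a light tail and then removing its oversized part. We carry this out for noncommutative features of paths that must remain in the image of $\Phi$.

## 3 Preliminaries

**The interarrival embedding [1].** An event sequence $\eta$ has times $0=t_0<t_1<\dots<t_m<t_{m+1}=T$ and counting path $\eta_t$, with $\eta_T=m$. We identify it with its list of gaps $t_k-t_{k-1}$, $1\le k\le m+1$. The path $x=\Phi(\eta)$ is piecewise linear, with $x(0)=0$ and $x(t_k)=t_k-t_{k-1}$. The distance $\mathrm W_1$ between laws has ground metric $d_{\mathcal N}(\eta,\xi)=\int_0^T|\eta_t-\xi_t|\,dt$. As in [1], we normalise it by $T^2$.

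**Signatures [14].** Let $S^M(\eta)$ be the signature of $(t,x(t))$ in the tensor algebra over $\mathbb R^2$ truncated at degree $M\geq1$. The loss is
$$\text{Sig-W}_1^{(M)}(P,Q)=\|\mathbb E_PS^M-\mathbb E_QS^M\|_2 .$$
We call $P$ and $Q$ *$M$-matched* if it vanishes. This property is unaffected by standardising the coordinates or changing the unit of time.

We use two standard identities. By Chen's identity, concatenating paths multiplies their signatures. By the shuffle identity, a product of coordinates of levels $j$ and $k$ is a fixed linear combination of coordinates of level $j+k$.

**Stationary processes [15].** We describe a stationary TPP by its gaps as seen from a typical event.

**Definition 1 (Gap Process).** A *gap process* is a stationary sequence $\tau=(\tau_i)_{i\in\mathbb Z}$ of positive random variables with $\mathbb E[e^{c\tau_0}+|\log\tau_0|]<\infty$ for some $c>0$. Its rate is $1/\mathbb E\tau_0$. Ergodicity is not assumed.

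A *test function* is a continuous $g:(0,\infty)^r\to\mathbb R$, for some $r\geq1$, with $|g|$ bounded by a polynomial. For a list $w$ of gaps, let $g[w]$ be the sum of $g$ over all windows of $r$ consecutive entries. Set
$$\Lambda_P(g)=\frac{\mathbb E_P\,g[\eta]}{T},\qquad \Lambda_\tau(g)=\frac{\mathbb E\,g(\tau_1,\dots,\tau_r)}{\mathbb E\tau_0}.$$

**Definition 2 (Local Limit).** We write $P_T\to\tau$ if $\Lambda_{P_T}(g)\to\Lambda_\tau(g)$ for every test function $g$.

This includes convergence of the rate, the gap distribution and every autocovariance. Throughout, $T\to\infty$ along an arbitrary sequence, and $M=M_T$ may depend on $T$.

## 4 The Square-Root Law

### 4.1 The Occupation Law

**Definition 3 (Occupation Law).** Let $\mathrm{Unif}(y,y')$ be the uniform law between $y$ and $y'$, or the point mass if they are equal. The *occupation law* of a gap process is
$$\mu_\tau=\frac{\mathbb E[\tau_1\,\mathrm{Unif}(\tau_0,\tau_1)]}{\mathbb E\tau_0}.$$

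This is the distribution of the height of the embedded path at a typical time. It constrains the rate without determining it. On a segment from height $y$ to height $y'$, which lasts $y'$,
$$\int\frac{dt}{x(t)}=\frac u2+\frac u2\coth\frac u2,\qquad u=\log\frac{y'}y. \tag{1}$$
The first term telescopes along the path. The second equals $1$ when $y=y'$ and is larger otherwise. Thus $\int dt/x$ counts evenly spaced events correctly and overcounts irregular ones.

If $\int y^{-1}(1+|\log y|)\,d\mu_\tau<\infty$, we define the *lattice twin* of $\tau$ by drawing one value $Y$ from the law proportional to $y^{-1}\mu_\tau(dy)$ and setting every gap equal to $Y$. The twin is a gap process with occupation law $\mu_\tau$ and rate $\int y^{-1}d\mu_\tau$.

### 4.2 The Degree Needed to Count

Fix $0<a<b$ and define
$$\mathcal R(M,T)=\sup\frac{\mathbb E_P\,\eta_T}{\mathbb E_Q\,\eta_T},\qquad \Delta(M,T)=\sup\frac{\mathrm W_1(P,Q)}{T^2}.$$
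Both suprema run over $M$-matched laws on sequences whose gaps all lie in $[a,b]$.

**Theorem 4 (Square-Root Law, full proof in Appendices A–C).**

1. *If $M/\sqrt T\to\infty$, then $\mathcal R(M,T)\to1$ and $\Delta(M,T)\to0$.*
2. *If $M=O(\sqrt T)$, then $\liminf\mathcal R(M,T)>1$ and $\liminf\Delta(M,T)>0$.*
3. *If $M\to\infty$ and $M=o(\sqrt T)$, then*
$$\mathcal R(M,T)\longrightarrow\kappa:=\frac{a+b}{2}\cdot\frac{\log(b/a)}{b-a}.$$

The space of these sequences has $d_{\mathcal N}$-diameter of order $T^2$. Part 2 therefore gives laws with exactly zero loss whose distance is a fixed fraction of the diameter, at degree $C\sqrt T$ for any constant $C$.

### 4.3 What the Loss Determines

Call two gap processes $\tau,\tau'$ *confusable at degree $M_T$* if there are laws $P_T\to\tau$ and $Q_T\to\tau'$ that are $M_T$-matched for all large $T$. The gaps need not be bounded.

**Theorem 5 (Classification, full proof in Appendices A–C).**

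1. *If $M$ is constant, then $\tau$ and $\tau'$ are confusable if and only if $\mu_\tau$ and $\mu_{\tau'}$ have the same moments of orders $1,\dots,M-1$.*
2. *If $M\to\infty$ and $M=o(\sqrt T)$, they are confusable if and only if $\mu_\tau=\mu_{\tau'}$.*
3. *If $M/\sqrt T\to\infty$, they are confusable if and only if they have the same law.*

The construction cuts the two processes into blocks. Equal occupation laws cancel the leading term in the difference of their expected signatures. Every remaining term can be cancelled exactly by inserting rare long blocks of random content. When $M^2\ll T$, these insertions fit inside the horizon and occupy a vanishing fraction of it.

## 5 Examples

**A different rate.** The unit-rate Poisson process has independent exponential gaps. Then $u=\log(\tau_1/\tau_0)$ has density $1/(4\cosh^2(u/2))$, and (1) gives
$$\int\frac{d\mu_\tau}{y}=\int_{\mathbb R}\frac{u}{4\sinh u}\,du=\frac{\pi^2}{8}.$$
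The lattice twin is well defined, because $\int x^{-3/2}dt\le2y^{-1/2}$ on a segment starting at height $y$. By Theorem 5, at every degree $o(\sqrt T)$ the Poisson process is confusable with an evenly spaced process whose mean rate is about $23\%$ higher.

**A different autocorrelation.** The occupation law depends only on the joint law of two consecutive gaps. Let $V,V'$ be independent unit exponentials. The process $(\dots,V,V',V,V',\dots)$ is therefore confusable with the Poisson process at the same degrees, although its lag-two autocorrelation is $1$.

**Fixed degrees.** The experiments in [1] train at $M=8$ and evaluate at $M=3$. In the long-horizon limit, matching all $510$ nonconstant coordinates at $M=8$ guarantees agreement of seven moments of the occupation law, and nothing further about the local limit. At $M=3$ it guarantees two.

## 6 Conclusion

For the interarrival embedding, $\sqrt T$ is the sharp order of the degree at which zero signature loss begins to control the event rate and the Wasserstein distance. Below that order, the only constraint on the two local limits is agreement of their occupation laws, or of finitely many of their moments. Above it, the local limits coincide. Appendix D discusses the scope of these results.

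# Appendix

## A Construction of Matched Laws

### A.1 Blocks and Probes

Fix $0<a\le1<b$ and an integer $q\geq1$ with $1+1/q\le b$. For signed measures, $\|\cdot\|$ is the total variation norm.

A *block* is a list $w=(y_1,\dots,y_k)$ in $[a,b]$ that ends in $1$ and has integer duration $|w|=\sum y_i$. The empty list is also a block. We write $\#w=k$. The path $x_w$ starts at height $1$ and interpolates the points $(y_1+\dots+y_i,\,y_i)$. Let $\mu_w$ be the image of Lebesgue measure on $[0,|w|]$ under $x_w$, and let $S(w)$ be the degree-$M$ signature of $(t,x_w(t))$. Chen's identity gives $S(ww')=S(w)S(w')$.

To *close* a list, append $q$ equal gaps from $[1,1+1/q]$ that make the duration an integer, and then one unit gap. This adds at most $q+2$ to the duration.

Fix an integer $D\ge4(2b+q+2)$. A *letter* is a block of duration at most $D$, and a *word* is a concatenation of letters. For $y\in[a,b]$, the *probe* $u_y$ is obtained by closing a list of $\lfloor(D-q-2)/y\rfloor$ copies of $y$ and adding unit gaps until the duration is $D$.

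The path of $u_y$ equals $y$ outside a time set of measure at most $2b+q+2$. Hence the operator $V\rho=D^{-1}\int\mu_{u_y}\,\rho(dy)$ on signed measures on $[a,b]$ satisfies
$$\|V-\mathrm{Id}\|\le\frac{2(2b+q+2)}D\le\frac12. \tag{S1}$$
In particular, $V$ is invertible and $\|V^{-1}\|\le2$.

Let $A$ and $B$ be the basis vectors for time and height, and set
$$A_y=e^{(y-1)B}Ae^{-(y-1)B},\qquad X_y=S(u_y)-1.$$
In the truncated algebra, $A_y$ is a polynomial in $y$ of degree less than $M$. Let $\mathcal K_k$ be the closed absolutely convex hull of the products $X_{y_1}\cdots X_{y_k}$. It is compact, and equals $\{0\}$ for $k>M$.

**Lemma S1 (Expansion in Probes).** *There is an absolute constant $C_0$ such that every letter $w$ satisfies*
$$S(w)-1-\int A_y\,\mu_w(dy)\in\sum_{k\ge2}C_0^k\,\mathcal K_k .$$

*Proof.* Let $S_t$ be the signature up to time $t$. The product $F_t=S_te^{-(x_w(t)-1)B}$ solves $dF_t=F_tA_{x_w(t)}dt$. Since $x_w$ ends at height $1$,
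$$S(w)=1+\sum_{k\ge1}I_k(w),\qquad I_k(w)=\int_{0<t_1<\dots<t_k<|w|}A_{x_w(t_1)}\cdots A_{x_w(t_k)}\,dt .$$
Here $I_1(w)=\int A_y\,\mu_w(dy)$, and the $k$-th domain has volume at most $D^k/k!$.

For a power series $h(z)=\sum_{k\ge1}h_kz^k$ with nonnegative coefficients, write $[h]=\sum_kh_k\mathcal K_k$. Then $[h]+[h']=[h+h']$ and $[h][h']\subset[hh']$. Let $G$ be the series with $G(0)=0$ and
$$G=2z+2(e^G-1-G).$$
Its coefficients are nonnegative by recursion. By the implicit function theorem it converges near $0$, so $G_k\le C_0^k$ for some absolute $C_0$.

Let $\mathcal I$ be the ideal of tensors with zero constant term. We show by induction on $j$ that $DA_y\in[G]+\mathcal I^j$ for all $y\in[a,b]$. The case $j=1$ is trivial. If the claim holds for $j$, then a product of $k\ge2$ elements $DA_y$ lies in the closed absolutely convex set $[G^k]+\mathcal I^{j+1}$. Therefore every letter satisfies
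$$\sum_{k\ge2}I_k(w)\in[e^G-1-G]+\mathcal I^{j+1}. \tag{S2}$$
Take $\lambda=V^{-1}\delta_y$, so that $\|\lambda\|\le2$. Then
$$DA_y=\int I_1(u_v)\,\lambda(dv)=\int\Big(X_v-\sum_{k\ge2}I_k(u_v)\Big)\lambda(dv).$$
By (S2), this lies in $[2z+2(e^G-1-G)]+\mathcal I^{j+1}=[G]+\mathcal I^{j+1}$, which completes the induction.

Finally, $\mathcal I^{M+1}=0$, and $e^G-1-G=G/2-z$ has no linear term. The lemma follows from (S2) with $j=M$. ∎

### A.2 Cancelling the Higher-Order Terms

The next estimate is a weighted Bernstein–Walsh inequality (see [16] for the general theory). We prove the form that we need.

**Lemma S2 (Polynomial Growth).** *Let $p$ be a polynomial of degree at most $M$ with $|p(s)|\le(1+s)e^{s/M}$ on $[0,M^2]$. Then $|p(s)|\le e^{5\sqrt{|s|}}$ for all $s\in\mathbb C$.*

*Proof.* For $0<|z|\le1$, set $\xi=M(1-z)/2$ and $s(z)=-\xi^2/z$. Since $\operatorname{Re}\xi\ge0$, the function
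$$F(z)=z^M\,p(s(z))\,e^{-\xi}(1+\xi)^{-2}$$
extends holomorphically to the closed unit disc. On the unit circle, $s=|\xi|^2\in[0,M^2]$, $\operatorname{Re}\xi=s/M$ and $|1+\xi|^2\ge1+s$. The maximum principle gives $|F|\le1$.

Every complex $s$ equals $s(z)$ for some $0<|z|\le1$. For this $z$ we have $|\xi|\le\sqrt{|s|}$ and
$$\log\frac1{|z|}\le|z|^{-1/2}-|z|^{1/2}\le\frac{|1-z|}{|z|^{1/2}}=\frac{2\sqrt{|s|}}M .$$
Hence $|p(s)|\le|z|^{-M}e^{|\xi|}(1+|\xi|)^2\le e^{5\sqrt{|s|}}$. ∎

For a law $\alpha$ on letters, write $\mu_\alpha=\mathbb E_\alpha\mu_w$. Two such laws $\alpha,\beta$ are *balanced at degree $M$* if $\mu_\alpha$ and $\mu_\beta$ have equal moments of orders $0,\dots,M-1$. In particular, they then have the same mean duration.

**Lemma S3 (Exact Correction).** *Let $\alpha,\beta$ be balanced at degree $M$. Let $K>0$ satisfy $KM\ge D$, and put $\omega(s)=(1+s/K)e^{s/(KM)}$. There is a finitely supported signed measure $\zeta$ on words such that*
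$$\int S\,d\zeta=\mathbb E_\alpha S-\mathbb E_\beta S,\qquad\int\#w\,d\zeta=0,$$
$$\int\omega(|w|)\,d|\zeta|\le\mathsf c(K):=3\sum_{k\ge2}\frac{(6e^5C_0D/K)^k}{k!}.$$

*Proof.* On the span of the vectors $(S(w),\#w)$, let $N(v)$ be the infimum of $\int\omega(|w|)\,d|\zeta|$ over finitely supported $\zeta$ on words with $\int(S,\#)\,d\zeta=v$. This is a seminorm on a finite-dimensional space, so it is continuous. We claim that for $k\ge2$,
$$N(X_{y_1}\cdots X_{y_k},\,0)\le\Big(\frac{6e^5D}{Kk}\Big)^k. \tag{S3}$$

The vector in (S3) lies in the span. Indeed, expanding $\prod_i(S(u_{y_i})-1)$ gives an alternating sum over subsets, and the corresponding sum of counts vanishes because $k\ge2$. By Hahn–Banach, it suffices to bound its image under any linear functional $\ell$ with $|\ell(S(w),\#w)|\le\omega(|w|)$ for all words.

Let $Z_1,\dots,Z_k$ be independent Poisson variables of mean $t\geq0$. For $J\subset\{1,\dots,k\}$, let $w_J$ be the concatenation of the powers $u_{y_i}^{Z_i}$, $i\in J$, in increasing order of $i$. Since $\mathbb E(1+X)^{Z_i}=e^{tX}$,
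$$\sum_J(-1)^{k-|J|}\,\mathbb E\big(S(w_J),\#w_J\big)=\Big(\prod_{i=1}^k(e^{tX_{y_i}}-1),\;0\Big).$$
Applying $\ell$ gives a polynomial $p(t)$ of degree at most $M$. Its coefficient of $t^k$ is $\ell(X_{y_1}\cdots X_{y_k},0)$.

Put $\gamma=D/(KM)\le1$ and $s=3Dkt/K$. Then
$$|p(t)|\le2^k\,\mathbb E\,\omega\Big(D\sum_iZ_i\Big)=2^k\Big(1+\frac{Dkt}Ke^\gamma\Big)e^{kt(e^\gamma-1)}\le2^k(1+s)e^{s/M}.$$
Apply Lemma S2 in the variable $s$, followed by Cauchy's estimate on $|s|=k^2$. The coefficient of $t^k$ has modulus at most $(3Dk/K)^k\,2^ke^{5k}k^{-2k}$, which proves (S3).

The bound (S3) extends to $\mathcal K_k\times\{0\}$ by convexity and continuity. Balance gives $\int A_y\,d(\mu_\alpha-\mu_\beta)=0$, so Lemma S1 places $\mathbb E_\alpha S-\mathbb E_\beta S$ in $2\sum_{k\ge2}C_0^k\mathcal K_k$. Since $k^k\ge k!$, we obtain $N(\mathbb E_\alpha S-\mathbb E_\beta S,0)<\mathsf c(K)$. ∎

The bound $\mathsf c(K)$ does not depend on $M$. It is finite for every $K>0$, and $K\mathsf c(K)\to0$ as $K\to\infty$.

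### A.3 Fitting the Horizon

Fix an integer $H$. Let $\bar w$ be $w$ followed by $(H-|w|)^+$ unit gaps.

**Lemma S4 (Exact Duration).** *Suppose $H\ge2DM$ and $\theta\ge4M/H$. Let $\mathbf w,\mathbf w'$ be random words with $\mathbb ES(\mathbf w)=\mathbb ES(\mathbf w')$, and suppose*
$$\delta:=e^{4M-\theta H}\max\big(\mathbb Ee^{\theta|\mathbf w|},\ \mathbb Ee^{\theta|\mathbf w'|}\big)<\infty.$$
*There are laws $P,Q$ on words of duration exactly $H$ with $\mathbb E_PS=\mathbb E_QS$ such that, for every measurable $F$ with $|F(w)|\le|w|$,*
$$|\mathbb E_PF-\mathbb EF(\bar{\mathbf w})|\le5\delta H,\qquad|\mathbb E_QF-\mathbb EF(\bar{\mathbf w}')|\le5\delta H.$$

*Proof. Step 1: Shortening.* Let $|w|>H$. Group its letters greedily into pieces $w_1,\dots,w_k$ of duration at most $H/M$. All pieces but the last are longer than $H/(2M)$, so $k\le3M|w|/H$. Products of more than $M$ elements of $\mathcal I$ vanish, hence
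$$S(w)=\sum_{|J|\le M}\ \prod_{i\in J}\big(S(w_i)-1\big).$$
Expanding the products writes $S(w)$ as a signed combination of signatures of words of duration at most $H$. The absolute values of the coefficients sum to at most $3^k\le e^{4M|w|/H}$. Moreover,
$$\mathbb E\big[e^{4M|\mathbf w|/H};\,|\mathbf w|>H\big]\le e^{4M-\theta H}\,\mathbb Ee^{\theta|\mathbf w|}\le\delta. \tag{S4}$$

*Step 2: Positivity.* Let $P_0$ be the law of $\mathbf w$ restricted to durations at most $H$. Averaging Step 1 gives a signed measure $\sigma$ on such words with $\|\sigma\|\le\delta$ and $\int S\,d(P_0+\sigma)=\mathbb ES(\mathbf w)$. Define $Q_0$ and $\sigma'$ likewise from $\mathbf w'$. The positive measures
$$P_0+\sigma^++\sigma'^-\qquad\text{and}\qquad Q_0+\sigma'^++\sigma^-$$
give the same integral of $S$. Level zero shows that their common mass lies in $[1,1+2\delta]$. Normalise both.

*Step 3: Padding.* For $|w|\le H$ we have $S(\bar w)=S(w)e^{-|w|A}e^{HA}$. Each level-$k$ coordinate of $S(w)e^{-|w|A}$ is a combination of terms $|w|^j$ times a level-$(k-j)$ coordinate of $S(w)$. Since $|w|$ is a level-one coordinate, the shuffle identity makes $S(\bar w)$ a fixed linear function of $S(w)$. Padding therefore preserves equality of expected signatures.

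Let $P,Q$ be the padded laws. In the error bound, normalisation and the added measures each contribute at most $2\delta H$. The event $|\mathbf w|>H$ contributes at most $\delta H$ by (S4). ∎

For a law $\alpha$ on letters with mean duration $\bar d>0$, define
$$\Lambda_\alpha(g)=\lim_{n\to\infty}\frac{\mathbb E\,g[w_1\cdots w_n]}{n\bar d},\qquad w_i\text{ independent with law }\alpha .$$
The limit exists because $g[ww']-g[w]-g[w']$ is bounded on blocks. Also, inserting a block $w$ between two others changes $g[\cdot]$ by $O(|w|)$, with a constant depending on $g,a,b$.

**Proposition S5 (Matching).** *Let $\alpha,\beta$ be fixed laws on letters, with positive mean duration, that are balanced at every degree $M_T$ under consideration.*

1. *If $M=o(\sqrt T)$, then for large $T$ there are $M$-matched laws $P_T,Q_T$ with gaps in $[a,b]$ such that $\Lambda_{P_T}(g)\to\Lambda_\alpha(g)$ and $\Lambda_{Q_T}(g)\to\Lambda_\beta(g)$ for every test function $g$.*
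2. *If $M=\lceil C\sqrt T\rceil$ and $\Lambda_\alpha(1)>\Lambda_\beta(1)$, there are $M$-matched laws with gaps in $[a,b]$ and $\liminf T^{-1}(\mathbb E_{P_T}\eta_T-\mathbb E_{Q_T}\eta_T)>0$.*

*Proof.* Let $H=\lfloor T\rfloor-q-1$. Start every sequence with $q$ equal gaps from $[1,1+1/q]$ and one unit gap, of total duration $T-H$. By Chen's identity, it remains to match two laws on words of duration $H$.

For $K$ chosen below, take $\zeta$ from Lemma S3. Level zero shows that $\zeta^+$ and $\zeta^-$ have the same mass $p\le\mathsf c(K)$. The probability laws
$$\alpha'=\frac{\alpha+\zeta^-}{1+p},\qquad\beta'=\frac{\beta+\zeta^+}{1+p}$$
satisfy $\mathbb E_{\alpha'}S=\mathbb E_{\beta'}S$. Put $\theta=1/(KM)$. Under either law,
$$\mathbb E\big[|w|e^{\theta|w|}\big]\le d':=\frac{\bar d\,e^{\theta D}+K\mathsf c(K)}{1+p}.$$
Since $e^v\le1+ve^v$, it follows that $\mathbb Ee^{\theta|w|}\le e^{\theta d'}$.

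For $\varepsilon\in(0,1)$, let $n=\lfloor(1-\varepsilon)H/d'\rfloor$. Let $\mathbf w$ and $\mathbf w'$ concatenate $n$ independent samples from $\alpha'$ and $\beta'$, respectively. Their expected signatures agree by independence. Whenever its conditions on $H$ and $\theta$ hold, Lemma S4 gives matched laws with
$$\delta\le e^{4M-\varepsilon\theta H}.$$

*Part 1.* Take $K=(H/M^2)^{1/3}\to\infty$ and $\varepsilon=1/K$. Then $\theta H=K^2M$, so the hypotheses of Lemmas S3 and S4 hold for large $T$, and $\delta\le e^{(4-K)M}\to0$. Moreover, $p\to0$, $d'\to\bar d$ and $n\sim T/\bar d$.

The samples drawn from $\zeta^\pm$ have expected total duration at most $nK\mathsf c(K)=o(T)$. The expected padding is $H-\mathbb E|\mathbf w|+O(\delta H)=o(T)$. Deleting both changes $\mathbb E\,g[\cdot]$ by $o(T)$. What remains is a $\mathrm{Binomial}(n,1/(1+p))$ number of independent samples from $\alpha$, or from $\beta$. This gives the stated limits.

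*Part 2.* Take $K=H/(10M^2)$ and $\varepsilon=1/2$. Then $\theta H=10M$, the hypotheses hold for large $T$, and $\delta\le e^{-M}$. Since $K$ tends to a positive constant, $p$ and $d'$ are bounded. Hence $n\ge cT$ for some $c>0$.

The words $\mathbf w,\mathbf w'$ have the same mean duration, so their expected paddings differ by $O(\delta H)$. Using $\int\#w\,d\zeta=0$,
$$\mathbb E_{P_T}\eta_T-\mathbb E_{Q_T}\eta_T=\frac{n\bar d}{1+p}\big(\Lambda_\alpha(1)-\Lambda_\beta(1)\big)+O(\delta T).\qquad∎$$

### A.4 From Gap Processes to Balanced Letters

**Lemma S6 (Balanced Approximation).** *Let $M_*\in\{1,2,\dots,\infty\}$, and suppose $\mu_\tau$ and $\mu_{\tau'}$ have equal moments of all orders below $M_*$. Given finitely many test functions and $\varepsilon>0$, there are parameters $a,b,q,D$ and laws $\alpha,\beta$ on letters, balanced at every finite degree $M\le M_*$, such that*
$$|\Lambda_\alpha(g)-\Lambda_\tau(g)|<\varepsilon,\qquad|\Lambda_\beta(g)-\Lambda_{\tau'}(g)|<\varepsilon$$
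*for these functions. If both processes have gaps in a given interval $[1,b]$, that interval can be used.*

*Proof.* Take $q=1$, or any admissible $q$ if the interval is prescribed. Choose $r$ and $j\ge1$ so that each given function has at most $r$ arguments and is bounded by a multiple of $\sum_i g_j(y_i)$, where $g_j(y)=1+y^j$. Take $j\ge M_*$ if $M_*$ is finite. Put
$$\|\rho\|_*=\int\frac{1+y^j}{y}\,d|\rho| .$$
Below, $L$ is a large parameter, and all $O(1)$ terms are independent of $L$, $D$ and the truncation interval.

*Step 1: Sampling.* Let $w$ be the closure of $(\tau_0,\dots,\tau_k)$, where $k=\lceil L/\mathbb E\tau_0\rceil$. By (1), the occupation measure of a segment from $y$ to $y'$ has $\|\cdot\|_*$-norm at most $1+|\log(y'/y)|+y^j+y'^j$. These bounds are integrable by Definition 1. Stationarity therefore gives
$$\mathbb E\,g[w]=L\Lambda_\tau(g)+O(1),\qquad\mathbb E|w|=L+O(1),\qquad\|\mathbb E\mu_w-L\mu_\tau\|_*=O(1).$$
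Replace $w$ by the empty block if one of its gaps lies outside $[a,b]$. By dominated convergence, the estimates persist when $a$ is small enough and $b$ is large enough, depending on $L$. No replacement is needed for a prescribed interval. Call the resulting law $\alpha_0$, and construct $\beta_0$ from $\tau'$ with the same $a,b$.

*Step 2: Balancing.* There is a signed measure $\rho$ on $[a,b]$ with $\|\rho\|_*=O(1)$ whose moments of orders below $M_*$ equal those of $\mu_{\alpha_0}-\mu_{\beta_0}$. If $M_*=\infty$, the occupation laws have exponential moments and hence coincide, so we take $\rho=\mu_{\alpha_0}-\mu_{\beta_0}$. If $M_*<\infty$, the required moments are $O(1)$, and we solve a Vandermonde system on $M_*$ fixed points of $[1,1+1/q]$.

Choose $D$ larger than all durations under $\alpha_0$ and $\beta_0$, and let $\lambda=V^{-1}\rho$. Add probes $u_y$ to $\alpha_0$ with weights $\lambda^-(dy)/D$, and to $\beta_0$ with weights $\lambda^+(dy)/D$. The difference of occupation measures becomes $\mu_{\alpha_0}-\mu_{\beta_0}-\rho$, whose required moments vanish.

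As $D\to\infty$, (S1) gives $\|\lambda-\rho\|\to0$, and $g_j[u_y]/D\to(1+y^j)/y$ uniformly on $[a,b]$. For large $D$ we therefore have
$$\frac1D\int g_j[u_y]\,d|\lambda|\le\|\rho\|_*+1=O(1). \tag{S5}$$
Equalise the two total masses by adding mass at the empty block, and normalise. This defines balanced laws $\alpha,\beta$.

*Step 3: Local statistics.* Normalisation does not affect the ratios that define $\Lambda_\alpha$, so we compute before normalising. By (S5), the probes add $O(1)$ to the integrals of $g[w]$ and $|w|$.

A window that crosses a block boundary uses only gaps among the first or last $r$ of their own blocks, and each gap belongs to at most $r$ windows. By stationarity and (S5), such windows contribute $O(1)$ per block in expectation. Hence
$$\Lambda_\alpha(g)=\frac{L\Lambda_\tau(g)+O(1)}{L+O(1)},$$
and likewise for $\beta$. Take $L$ large. ∎

## B Recovery Above the Threshold

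### B.1 Polynomial Filters

A quantity $F(t)$ has *degree at most $d$* if it is a fixed linear functional of the degree-$d$ signature on $[0,t]$. The coordinates $t$ and $x(t)$ have degree one. Degrees add under multiplication, by the shuffle identity, and integration in time adds one. We set $x=0$ on negative times.

Let $\mathcal F$ consist of the functions $\phi(s)=f(\sqrt s)$, $s\ge0$, where $f$ is a real even Schwartz function with compactly supported Fourier transform. This class is dense in $L^1(\mathbb R_+)$. Indeed, for $\phi\in C_c^\infty(0,\infty)$, the even function $v\mapsto\phi(v^2)$ is a limit of such $f$ in the Schwartz topology.

**Lemma S7 (Endpoint Filters).** *For each $\phi\in\mathcal F$ there are polynomials $\phi_T$ of degree $O(\sqrt T)$ with $\int_0^T|\phi_T-\phi|\to0$. Consequently,*
$$Z_\phi(t)=\int_0^t\phi_T(s)\,x(t-s)\,ds$$
*has degree $O(\sqrt T)$.*

*Proof.* We use the classical periodisation of a band-limited function. By Poisson summation, $\sum_{j\in\mathbb Z}f(\sqrt T(\vartheta+\pi j))$ is an even $\pi$-periodic trigonometric polynomial of degree $O(\sqrt T)$. It is therefore a polynomial $\phi_T$ of degree $O(\sqrt T)$ in $s=T\sin^2\vartheta$.

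For $\vartheta\in[0,\pi/2]$, the terms with $j\ne0$ sum to $O(T^{-2})$. The remaining term is $f(\sqrt T\arcsin\sqrt{s/T})$. It tends to $\phi(s)$ and is bounded by $C(1+s)^{-2}$, so dominated convergence applies. For the last claim, write $Z_\phi(t)=\int_0^t\phi_T(t-v)x(v)\,dv$ and expand the polynomial. ∎

### B.2 Counting Events

**Lemma S8 (Uniform Approximation of Counts).** *For every polynomial $\varphi$ and $\varepsilon>0$, the statistic $T^{-1}\sum_{k=1}^m\varphi(t_k/T)$ is, for large $T$, within $\varepsilon$ of a quantity of degree $O(\sqrt T)$, uniformly over sequences with gaps in $[a,b]$.*

*Proof.* Let $\mathcal X$ be the set of $(b/a)$-Lipschitz functions $z:[0,\infty)\to[a,b]$. It is compact under local uniform convergence, and it contains $z_t(s)=x(\max(t-s,t_1))$ for each $t\in[0,T]$.

For $z\in\mathcal X$ and $L\geq1$, set $s_0=0$, $s_{j+1}=s_j+z(s_j)$, and
$$G_L(z)=\frac1L\sum_{j\ge0}\min\big(1,(L+1-s_j)^+\big).$$
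Since $s_j\ge ja$, this is a finite sum of continuous functions of $z$.

The backshift $v\mapsto v-x(v)$ of [1] maps $(t_k,t_{k+1}]$ onto $(t_{k-1},t_k]$ for $k\geq1$. For $z=z_t$ and $t>L+1+b$, the points $t-s_j$ that contribute to the sum therefore visit consecutive gaps once each. Thus $LG_L(z_t)=\eta_t-\eta_{t-L}+O(1)$, and
$$\frac1T\int_0^T\varphi(t/T)\,G_L(z_t)\,dt=\frac1T\sum_{k=1}^m\varphi(t_k/T)+O(1/L)+O_L(1/T). \tag{S6}$$

The functionals $z\mapsto\int\phi z$, $\phi\in\mathcal F$, are continuous on $\mathcal X$ and separate its points. By Stone–Weierstrass, $G_L$ is uniformly within $1/L$ of a polynomial $\Pi$ in finitely many of them. Also,
$$\Big|Z_\phi(t)-\int\phi z_t\Big|\le b\int_0^T|\phi_T-\phi|+b\int_{(t-b)^+}^\infty|\phi| .$$
The right side is bounded, and its average over $[0,T]$ tends to zero. Replacing $G_L(z_t)$ in (S6) by $\Pi$ evaluated at the corresponding $Z_\phi(t)$ therefore costs $O(1/L)+o(1)$. The resulting integral has degree $O(\sqrt T)$. Take $L$ large. ∎

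### B.3 The Stationary Embedded Path

Given a gap process, bias its law by $\tau_0$, place the origin uniformly in the gap $\tau_0$, and interpolate as in $\Phi$. By the Palm inversion formula [15, Chapter 13], this gives a stationary continuous process $(U_t)_{t\in\mathbb R}$. The variable $U_0$ has law $\mu_\tau$, and hence has an exponential moment.

**Lemma S9 (Local Moments).** *If $P_T\to\tau$, then the functions*
$$\Gamma_T(s_1,\dots,s_r)=\frac1T\,\mathbb E_{P_T}\int_0^T\prod_{i=1}^rx(t-s_i)\,dt,\qquad s_i\ge0,$$
*are uniformly bounded for large $T$ and converge pointwise to $\mathbb E\prod_iU_{-s_i}$.*

*Proof.* Bounding $x$ on each segment by its larger endpoint gives $T^{-1}\mathbb E\int_0^Tx^j\le2\Lambda_{P_T}(y^{j+1})=O(1)$. Hölder's inequality then bounds $\Gamma_T$.

Fix $s_1,\dots,s_r$. Let $\chi$ be continuous with values in $[0,1]$, equal to $0$ below $\max_i s_i$ and to $1$ above $\max_i s_i+1$. Weight each time in a gap $y_0$, preceded by gaps $y_{-n},\dots,y_{-1}$, by $\chi(y_{-n+1}+\dots+y_{-1})$. Give the first $n$ gaps weight zero.

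The weighted integral of $\prod_ix(t-s_i)$ over the gap is a test function of $(y_{-n},\dots,y_0)$. Hence the weighted version of $\Gamma_T$ converges to its stationary counterpart. The mean omitted weight converges to
$$1-\frac{\mathbb E[\tau_0\,\chi(\tau_{-n+1}+\dots+\tau_{-1})]}{\mathbb E\tau_0}.$$
This tends to zero as $n\to\infty$, because a positive stationary sequence has infinite sum almost surely. By Cauchy–Schwarz and the moment bound, the omitted contribution is at most a constant times the square root of the omitted weight. The same bound holds for $U$. ∎

**Lemma S10 (Stationary Injectivity).** *The law of $U$ determines the law of $\tau$.*

*Proof.* If $U$ is affine on $\mathbb R$, then positivity makes it constant, and every gap equals this constant. Otherwise $U$ has a kink, which must be an event time. The backshift $t\mapsto t-U_t$ is an increasing homeomorphism that takes each event to its predecessor. The two-sided orbit of the kink nearest the origin is therefore the whole event set.

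In both cases $U$ measurably determines the gaps, indexed from the one that contains the origin. Their law is that of $\tau$ biased by $\tau_0$, and the bias can be undone. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 5

*Necessity in parts 1 and 2.* The integral $\int_0^Tx^j\,dt$ has degree $j+1$. By Lemma S9, its expectation divided by $T$ tends to the $j$-th moment of the occupation law. These moments must therefore agree whenever $j<M_T$ eventually. If all of them agree, the exponential moments give $\mu_\tau=\mu_{\tau'}$.

*Sufficiency in parts 1 and 2.* For each $r$, choose countably many compactly supported functions that determine vague convergence on $(0,\infty)^r$, and add the functions $(1+y_1+\dots+y_r)^j$, $j\geq0$. Convergence on this countable family gives weak convergence of every polynomially weighted window measure. It thus gives convergence for all test functions.

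Apply Lemma S6 to the first $i$ functions of the family with tolerance $1/i$, and then apply Proposition S5(1). For all $T$ beyond some $T_i$, we obtain matched laws whose errors on these functions are below $2/i$. Letting $i\to\infty$ slowly enough with $T$ gives $P_T\to\tau$ and $Q_T\to\tau'$.

*Part 3.* If the laws of $\tau$ and $\tau'$ agree, take $Q_T=P_T$ for any family $P_T\to\tau$, such as the one just constructed.

Conversely, suppose that they are confusable, with stationary paths $U$ and $U'$. For $\phi_1,\dots,\phi_r\in\mathcal F$, the quantity $T^{-1}\int_0^T\prod_iZ_{\phi_i}(t)\,dt$ has degree $O(\sqrt T)$, which is eventually below $M$. By Lemmas S7 and S9, its expectation under $P_T$ tends to
$$\int_{\mathbb R_+^r}\mathbb E\Big[\prod_iU_{-s_i}\Big]\prod_i\phi_i(s_i)\,ds .$$
The limit must be the same for $U'$. Since $\mathcal F$ is dense in $L^1$ and the mixed moments are bounded and continuous in $s$, all mixed moments of $U$ and $U'$ agree. Exponential moments and stationarity show that $U$ and $U'$ have the same law. Lemma S10 completes the proof. ∎

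### C.2 Proof of Theorem 4

*Part 1.* The measures $\sigma_\eta=T^{-1}\sum_{k=1}^m\delta_{t_k/T}$ belong to the compact space of measures on $[0,1]$ with mass at most $1/a$. Its weak topology is metrised by
$$d(\sigma,\sigma')=\int_0^1\big|\sigma[0,s]-\sigma'[0,s]\big|\,ds+\big|\sigma[0,1]-\sigma'[0,1]\big| ,$$
and $d(\sigma_\eta,\sigma_\xi)=d_{\mathcal N}(\eta,\xi)/T^2+|\eta_T-\xi_T|/T$.

Polynomials in the moments of $\sigma$ are dense in the continuous functions on this space. By Lemma S8 and the shuffle identity, each such polynomial can be approximated to any fixed accuracy at degree $O(\sqrt T)$. Hence, for any matched $P_T,Q_T$, the two laws of $\sigma_\eta$ have equal limits along every subsequence on which both converge.

By compactness, their Wasserstein distance for $d$ tends to zero. This gives $\Delta\to0$. Since $\eta_T\ge T/b-1$, it also gives $\mathcal R\to1$.

*Part 2.* Rescale time so that $a=1$. Let $\tau'$ alternate between $a$ and $b$, with a uniformly random phase, and let $\tau$ be its lattice twin. Both have occupation law $\mathrm{Unif}(a,b)$. The rates of $\tau$ and $\tau'$ are
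$$\frac{\log(b/a)}{b-a}\qquad\text{and}\qquad\frac2{a+b},$$
with ratio $\kappa>1$.

Lemma S6 gives laws $\alpha,\beta$ with gaps in $[a,b]$, balanced at all degrees, with $\Lambda_\alpha(1)>\Lambda_\beta(1)$. Matching at one degree implies matching at every lower degree. Proposition S5(2) therefore gives $\gamma>0$ and $M$-matched laws with $\mathbb E_P\eta_T-\mathbb E_Q\eta_T\ge\gamma T$ for large $T$. As $\eta_T\le T/a$, we obtain $\mathcal R\ge1+a\gamma$.

Next, $0\le\eta_T-\eta_t\le(T-t)/a$, so
$$\mathbb E_P\eta_t-\mathbb E_Q\eta_t\ge\gamma T-(T-t)/a .$$
The functional $\eta\mapsto\int_{T-a\gamma T}^T\eta_t\,dt$ is $1$-Lipschitz for $d_{\mathcal N}$. Hence $\mathrm W_1(P,Q)\ge a\gamma^2T^2/2$.

*Part 3.* Apply Lemma S6 and Proposition S5(1) to the same two processes, with arbitrarily small tolerance. This gives $\liminf\mathcal R\ge\kappa$.

For the reverse bound, note that $1\le\frac u2\coth\frac u2\le\kappa$ when $|u|\le\log(b/a)$. Summing (1) over the segments gives
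$$\eta_T-O(1)\le\int_0^T\frac{dt}{\max(x(t),a)}\le\kappa\,\eta_T+O(1).$$
The function $1/\max(y,a)$ is a uniform limit of polynomials on $[0,b]$. Since $M\to\infty$, the expectations of the middle term under two matched laws differ by $o(T)$, uniformly over the pair. Therefore $\mathbb E_P\eta_T\le\kappa\,\mathbb E_Q\eta_T+o(T)$, and $\limsup\mathcal R\le\kappa$. ∎

## D Limitations

The results are asymptotic, and we do not optimise the horizons at which they take effect. They concern what zero population loss guarantees. They do not show that a particular trained generator reaches one of the laws constructed here.

Both laws are allowed to vary, subject to their local limits. In the Poisson examples, $P_T$ is locally Poisson in the limit, and we do not claim that it can be taken exactly Poisson. Theorem 5 is false in general if $P_T$ is prescribed.

To see this, let $P_T$ be exactly alternating between $a$ and $b$, with $T$ a multiple of $a+b$. Then $I(t)=\int_0^t(x-\frac{a+b}2)\,ds$ is bounded, and $\int_0^TI^2$ has degree $5$. Any $5$-matched $Q_T$ must therefore keep $T^{-1}\mathbb E\int_L^T(I(t)-I(t-L))^2dt$ bounded uniformly in $L$. Convergence to the lattice twin would make this quantity tend to $L^2(b-a)^2/12$, by Lemma S9, which is impossible for large $L$. The threshold for a prescribed data law remains open.

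Finally, Theorem 4 covers the critical scale $M\asymp\sqrt T$, but we do not classify the confusable pairs there. The counting obstruction is specific to the two-channel embedding, since an added counting channel would reveal the mean count at degree one.
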